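\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{Possible bias surfaces of blocks estimators of the extremal index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
The centering constant of the blocks estimator of the extremal index is a function of the block length and the threshold. We determine all such functions that stationary time series can produce, by characterizing the sequences of distribution functions of their partial maxima. If the block length is comparable to the return period, the possible limits are the mixtures of an explicit two-parameter family, and each of them occurs in every aperiodic dynamical system. Moreover, for every stationary series with continuous marginal distribution, the probability that the $n$-period return level is not exceeded in $n$ periods has limit superior at least $1-(1+\log\log 2)/\log 2=0.086\ldots$. This constant is sharp.
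\end{abstract}

\section{Introduction}

A dike built to the 100-year level is overtopped, on average, on one day per century. Its chance of surviving a given century depends on the serial dependence of the water levels. It is about $37\%$ under independence, larger if floods cluster, and smaller if they are evenly spread over time. To assess this effect, one usually counts blocks of observations that contain an exceedance, and compares the results for several thresholds and block lengths.

To fix notation, let $(X_i)_{i\in\Z}$ be a strictly stationary time series with marginal distribution function (d.f.) $F$, and let $M_r:=\max_{1\le i\le r}X_i$. If $F$ is continuous, then $V_i:=1-F(X_i)$ is uniformly distributed, and we put
\[
p(r,v):=P\Big\{\min_{1\le i\le r}V_i<v\Big\},\qquad
\theta(r,v):=\frac{p(r,v)}{rv},\qquad r\in\N,\ v>0.
\]
Thus $p(r,v)=P\{M_r>F^\leftarrow(1-v)\}$ for $v<1$, and
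\begin{equation}\label{eq:lip}
|p(r,v)-p(r,v')|\le r|v-v'|.
\end{equation}
The blocks estimator of the extremal index $\theta$ divides the number of blocks of length $r$ with an exceedance by the total number of exceedances; see Hsing (1993) and Weissman and Novak (1998). The ratio of the expectations of these two counts is $\theta(r,v)$. Its deviation from $\theta$ is the bias of the estimator, so we call $\theta(\cdot,\cdot)$ the \emph{bias surface} of the series.

Drees (2011) studied the estimator jointly over a continuum of thresholds. He removed its leading bias term under the assumption that the sections $\theta_{n,t}:=\theta(r_n,v_nt)$ of this surface satisfy
\begin{equation}\label{eq:drees}
\theta_{n,t}=\theta_n+c_nt^\delta+R_n(t),\qquad \sup_{0<t\le1}t|R_n(t)|=o(c_n),
\end{equation}
and he supported this assumption by examples. One may then ask what is known about the shape of the surface before any model is imposed. \emph{Which functions are bias surfaces of stationary time series?}

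We have not found this question in the literature, but each of the two variables has been studied separately. For one block length, $p(r,\cdot)$ is a reflected copula diagonal, and these were characterized by Rychlik (1994) and Jaworski (2009). For one threshold, $p(\cdot,v)$ is the d.f.\ of a hitting time. Kupsa and Lacroix (2005), building on Lacroix (2002), showed that the limits of rescaled hitting time d.f.s along sequences of small sets are exactly the increasing concave functions $\Pi$ with $0\le\Pi(\tau)\le\tau\wedge1$. These two kinds of constraints do not exclude the Bonferroni bound $p(r,v)=rv\wedge1$. Without stationarity, it can indeed be attained for all $r$ and $v$ at once (Lai and Robbins, 1978).

In the limit, the question concerns the extreme value laws
\begin{equation}\label{eq:limit}
\Pi(\tau)=\lim_{n\to\infty}p(n,\tau/n),\qquad\tau>0.
\end{equation}
Under strong mixing, only $\Pi(\tau)=1-e^{-\theta\tau}$ can occur (Loynes, 1965). Without mixing, Herrmann et al.\ (2024) expressed limit laws of maxima as distortions of extreme value d.f.s. With the usual normalization, their distortion function is $u\mapsto1-\Pi(-\log u)$. O'Brien et al.\ (1990) identified the functional limits of maxima of stationary series as the stationary self-similar random sup measures. We know of no description of the functions $\Pi$ that can arise.

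We show that the joint behavior over thresholds is subject to further constraints, and we find all of them. Their source is that lowering the threshold splits the gaps between exceedances. Section~\ref{sect:finite} characterizes the laws of the maxima for finitely many and for all block lengths. In the main Section~\ref{sect:long} we determine the limits \eqref{eq:limit}, which form a much smaller class than that of Kupsa and Lacroix, and we derive the sharp bound stated in the abstract. The proofs are given in Section~\ref{sect:proofs}.

\section{Joint constraints on block maxima}\label{sect:finite}

In this section the marginal d.f.\ is arbitrary. Let $F_1,F_2,\ldots$ be d.f.s on $\R$ and $F_0:\equiv1$. We call $(F_r)_{r\in I}$ \emph{realizable} if there is a stationary series such that $M_r$ has d.f.\ $F_r$ for all $r\in I$. Bias surfaces correspond to the case of a uniform $F_1$, through $F_r(x)=1-p(r,1-x)$.

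Put
\[
\nu_x(\ell):=F_{\ell-1}(x)-2F_\ell(x)+F_{\ell+1}(x),\qquad \ell\in\N .
\]
For a realizable family, this is the intensity of gaps of length $\ell$:
\[
\nu_x(\ell)=P\{X_0>x,\ X_1\le x,\ldots,X_{\ell-1}\le x,\ X_\ell>x\}.
\]
For $a,b\in[0,\infty]$ and $0\le x<\infty$, define the trapezoid function
\begin{equation}\label{eq:trap}
T_{a,b}(x):=a\wedge x+b\wedge x-(a+b)\wedge x=\min\big(x,a,b,(a+b-x)^+\big).
\end{equation}
It is Lipschitz with constant 1, and $T_{a,b}(x)/x$ is non-increasing with values in $[0,1]$. Let $\mathcal C_m\subset\R^m$ be the convex cone generated by the vectors $(T_{a,b}(r))_{1\le r\le m}$ with $a,b\in\{1,\ldots,m\}$. Consider the following conditions.

\medskip\noindent
{\bf(B1)}\quad $0\le F_r(x)-F_{r+1}(x)\le F_{r-1}(x)-F_r(x)$ for all $x\in\R$ and $1\le r<m$.

\medskip\noindent
{\bf(B2)}\quad $(F_r(y)-F_r(x))_{1\le r\le m}\in\mathcal C_m$ for all $x<y$.

\medskip
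A function $\phi$ is \emph{subadditive} if $\phi(a+b)\le\phi(a)+\phi(b)$ for all $a,b$.

\begin{theorem}\label{theo:finite}
\begin{enumerate}
\item[(i)] For $m\ge2$, the family $(F_r)_{1\le r\le m}$ is realizable if and only if (B1) and (B2) hold.
\item[(ii)] The family $(F_r)_{r\in\N}$ is realizable if and only if $\nu_x(\ell)\ge0$ for all $x$ and $\ell$, and
\[
x\mapsto\sum_{\ell=1}^\infty\phi(\ell)\nu_x(\ell)
\]
is non-increasing for every bounded subadditive $\phi:\N\to[0,\infty)$.
\end{enumerate}
\end{theorem}

Condition (B1) concerns one threshold at a time, while (B2) links the thresholds. The cone $\mathcal C_m$ has at most $m(m+1)/2$ generators, so checking an increment is a small linear program. The constraints are partly arithmetic. For instance, the indicator of the integers not divisible by a given number is subadditive.

\begin{example}\label{ex:three}
For continuous $F$, let $q_r(v):=\partial_vp(r,v)$, so that $q_1=1$ on $(0,1)$. Then (B2) means that $(q_1,\ldots,q_m)\in\mathcal C_m$ almost everywhere. For $m=3$, the point $(q_2,q_3)$ must lie in the quadrilateral with vertices $(0,0)$, $(1,0)$, $(2,1)$ and $(2,3)$, that is,
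\[
q_2\le2,\qquad (q_2-1)^+\le q_3\le\tfrac32q_2 .
\]
The Bonferroni bound $rv\wedge1$ has $(q_2,q_3)=(2,0)$ for $1/3<v<1/2$. Hence no stationary series attains it at all thresholds for both $r=2$ and $r=3$.
\end{example}

\begin{remark}
For finitely many block lengths, mixing yields no further constraints that are closed under uniform limits. Given a stationary series with continuous $F$, cut each link $(i,i+1)$ independently with probability $\eps$, and fill the pieces with independent copies of the series. The result is stationary with marginal d.f.\ $F$, and its $\beta$-mixing coefficient at lag $k$ is at most $(1-\eps)^k$. Given the cuts, a block of length $r$ contains an exceedance with probability at most $rv$. Hence the surface changes by at most $(r-1)\eps$, uniformly in $v$.
\end{remark}

\section{Long blocks}\label{sect:long}

From now on all series have continuous marginal d.f.s, unless stated otherwise. We say that a series \emph{has the limit} $\Pi$ if \eqref{eq:limit} holds for all $\tau>0$. By \eqref{eq:lip}, it then follows that
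\[
\theta_{n,t}\to\frac{\Pi(\tau t)}{\tau t}\qquad\text{if } r_n\to\infty,\ r_nv_n\to\tau\in(0,\infty).
\]
For $a,b\in[0,\infty]$ let
\[
S_{a,b}(x):=\frac{T_{a,b}(x)}x,\qquad \Pi_{a,b}(\tau):=\int_0^\tau S_{a,b}(x)\,dx .
\]
If $a\wedge b=0$, then $\Pi_{a,b}\equiv0$. For $0<a,b<\infty$,
\[
\Pi_{a,b}(\infty)=a\log(1+b/a)+b\log(1+a/b),
\]
and $\Pi_{a,b}(\infty)=\infty$ in the remaining cases.

An \emph{aperiodic system} is an invertible measure preserving map $\sigma$ of a standard probability space whose periodic points form a null set. Examples are irrational rotations and the shift on a non-degenerate i.i.d.\ sequence.

\begin{theorem}\label{theo:main}
For a function $\Pi:(0,\infty)\to[0,1]$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some stationary series has the limit $\Pi$.
\item[(b)] On every aperiodic system there is a measurable function $f$ such that the series $X_i=f\circ\sigma^i$ has the limit $\Pi$.
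\item[(c)] There are random variables $A,B$ with values in $[0,\infty)$ such that
\begin{equation}\label{eq:rep}
\Pi(\tau)=E\,\Pi_{A,B}(\tau)=\int_0^\tau E\min\big(x,A,B,(A+B-x)^+\big)\,\frac{dx}x .
\end{equation}
\item[(d)] There is a random variable $W\ge0$ such that $\Pi(\tau)=E(W\wedge\tau)$ and
\begin{equation}\label{eq:sub}
E\phi(sW)\le s\,E\phi(W)\qquad\text{for all real } s\ge1
\end{equation}
and all bounded continuous subadditive $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.
\end{enumerate}
\end{theorem}

In (c), the only restriction on the law of $(A,B)$ is $E\,\Pi_{A,B}(\infty)\le1$. Independent standard exponential variables $A$ and $B$ give $\Pi(\tau)=1-e^{-\tau}$. In (d), $W$ plays the role of the rescaled time between exceedances, and $\Pi'(0+)=P\{W>0\}$ that of the extremal index. The class of Kupsa and Lacroix consists of all functions $E(W\wedge\tau)$ with $EW\le1$. Inequality \eqref{eq:sub}, which is automatic for integer $s$, is therefore exactly what convergence along all thresholds adds to convergence along a sequence of them.

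Part (b) rests on the following result, which does not require a limit.

\begin{proposition}\label{prop:transfer}
Let $\theta(\cdot,\cdot)$ be the bias surface of a stationary series. On every aperiodic system there is a function $f$ with continuous distribution such that the bias surface $\theta_f$ of $(f\circ\sigma^i)_{i\in\Z}$ satisfies
\[
\sup_{r\in\N}|\theta_f(r,v)-\theta(r,v)|\to0\qquad\text{as } v\downarrow0 .
\]
\end{proposition}

The next corollary gives one sufficient and one necessary condition that are easy to check.

\begin{corollary}\label{cor:density}
Let $\Pi(\tau)=E(W\wedge\tau)$ with $W\ge0$ and $EW\le1$.
\begin{enumerate}
\item[(i)] If the law of $W$ has a non-increasing density on $(0,\infty)$, then $\Pi$ is a limit.
\item[(ii)] If $\Pi$ is a limit, then the law of $W$ has a density $g$ on $(0,\infty)$, and
\[
xg(x)\le P\{W>0\}+P\{W>x\}\qquad\text{for almost all } x>0.
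\]
In particular, $\Pi$ is continuously differentiable.
\end{enumerate}
\end{corollary}

The corollary also applies to hitting times of the balls around a point, provided their measure is a continuous function of the radius and the limit exists along all radii. One takes $X_i$ to be the negative distance of the orbit from that point. The limiting return time then has no atom except possibly at 0.

\begin{example}
All functions $\Pi(\tau)=1-((1-\tau/\alpha)^+)^\alpha$ with $\alpha\ge1$ belong to the class of Kupsa and Lacroix. They are limits if and only if $\alpha\ge2$. Indeed, for $\alpha>1$ the density of $W$ is proportional to $(1-x/\alpha)^{\alpha-2}$ on $(0,\alpha)$. It is non-increasing if $\alpha\ge2$ and unbounded near $\alpha$ otherwise. For $\alpha=1$ we have $W=1$.
\end{example}

The class of limits has a largest element. Let $\lambda:=1/\log2$ and $\Pi^*:=\Pi_{\lambda/2,\lambda/2}$, so that
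\[
1-\Pi^*(\tau)=
\begin{cases}
1-\tau, & 0<\tau\le\lambda/2,\\
\lambda\log(\lambda/\tau)-\lambda+\tau, & \lambda/2\le\tau\le\lambda,\\
0, & \tau\ge\lambda .
\end{cases}
\]
The corresponding bound holds, in logarithmic average, even if there is no limit.

\begin{theorem}\label{theo:bound}
For every stationary series with continuous marginal d.f., all $\tau>0$ and all $N\ge2$,
\begin{equation}\label{eq:bound}
\sum_{n=1}^N\frac{1-p(n,\tau/n)}n\ \ge\ \big(1-\Pi^*(\tau)\big)\log N-4 .
\end{equation}
Consequently $\liminf_{n\to\infty}p(n,\tau/n)\le\Pi^*(\tau)$, and in particular
\begin{equation}\label{eq:const}
\limsup_{n\to\infty}P\{M_n\le F^\leftarrow(1-1/n)\}\ \ge\ 1-\frac{1+\log\log2}{\log2}=0.08607\ldots
\end{equation}
The function $\Pi^*$ is itself a limit on every aperiodic system. Hence the last two bounds, and the coefficient of $\log N$ in \eqref{eq:bound}, are sharp.
\end{theorem}

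Both stationarity and the variation of the threshold are needed here. The left-hand side of \eqref{eq:const} is 0 for the non-stationary sequences of Lai and Robbins. By the theorem of Kupsa and Lacroix, the corresponding probability can also tend to 0 along a sequence of sets in a stationary system.

The variable $W$ that belongs to $\Pi^*$ has density $\lambda x^{-2}$ on $[1/\log4,\,1/\log2]$. The endpoints are the constants of de Bruijn and Erd\H os (1949) for the smallest and largest spacing of a sequence on the circle. Their extremal sequence $\log_2(2k-1)$ modulo 1 suggested the form of $\Pi^*$.

Finally we return to the short blocks of \eqref{eq:drees}. In the examples of Drees (2011) one has $\delta\le1$. Stationarity alone does not restrict this exponent.

\begin{example}\label{ex:delta}
For all $\theta\in(0,1]$ and $\delta>0$, there are a stationary series and a constant $c>0$ such that
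\begin{equation}\label{eq:delta}
\theta(r,v)=\theta+\frac{1-\theta}r-c\,(rv)^\delta(1+o(1))\qquad\text{as } r\to\infty,\ rv\to0 .
\end{equation}
Thus \eqref{eq:drees} holds with $c_n=-c(r_nv_n)^\delta$ whenever $r_n\to\infty$ and $r_nv_n\to0$. The series we construct are not strongly mixing, and $\theta$ is to be read as $\Pi'(0+)$.
\end{example}

\section{Proofs}\label{sect:proofs}

We start from a decomposition according to the position of the maximum. Distances to the nearest higher values were used in a similar way by Samorodnitsky and Shen (2013) and by Shen (2018) to describe the law of the \emph{location} of a supremum. For an arbitrary stationary series let
\[
L^-:=\inf\{i\ge1: X_{-i}\ge X_0\},\qquad L^+:=\inf\{i\ge1:X_i>X_0\},
\]
with $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:trap}
For all $r\in\N$ and all Borel sets $D$,
\[
P\{M_r\in D\}=E\big(T_{L^-,L^+}(r)\,1_{\{X_0\in D\}}\big).
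\]
\end{lemma}

\begin{proof}
By stationarity, the probability that $M_r\in D$ and that the maximum is first attained at $j$ equals $P\{X_0\in D,\ L^-\ge j,\ L^+\ge r+1-j\}$. The number of $j\in\{1,\ldots,r\}$ that satisfy both inequalities is $(L^-\wedge r+L^+\wedge r-r)^+=T_{L^-,L^+}(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:finite}]
(i) For a stationary series,
\[
F_{r-1}(x)-F_r(x)=P\{X_0>x,\ X_1\le x,\ldots,X_{r-1}\le x\},
\]
which gives (B1). Condition (B2) follows from Lemma \ref{lem:trap}, because $T_{a,b}(r)=T_{a\wedge m,b\wedge m}(r)$ for $r\le m$.

For the converse, define $\nu^m_x\in\R^m$ by $\nu_x^m(\ell):=\nu_x(\ell)$ for $\ell<m$ and $\nu^m_x(m):=F_{m-1}(x)-F_m(x)$. Then (B1) says that $\nu_x^m\ge0$. Summing twice gives
\begin{equation}\label{eq:inv}
1-F_r(x)=\sum_{\ell=1}^m(\ell\wedge r)\,\nu_x^m(\ell),\qquad 1\le r\le m.
\end{equation}
Let $e_\ell$ denote the unit vectors. The linear map in \eqref{eq:inv} is a bijection of $\R^m$ that sends $e_a+e_b-e_{(a+b)\wedge m}$ to $(T_{a,b}(r))_{r\le m}$. Hence (B2) says that for all $x<y$ there are numbers $\kappa(a,b)\ge0$ with
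\begin{equation}\label{eq:merge}
\nu^m_x-\nu^m_y=\sum_{a,b=1}^m\kappa(a,b)\big(e_a+e_b-e_{(a+b)\wedge m}\big).
\end{equation}

Realizability is preserved under weak convergence of the $F_r$. Indeed, the laws of the realizing series are then tight on $\R^\Z$, their limit points are stationary, and $M_r$ is continuous. This allows two reductions.

First, we may assume that $\nu_x^m(\ell)>0$ for all $x$ and $\ell$. To achieve this, replace $F_r$ with $(1-\eps)F_r+\eps G^r$, where $G$ is the standard normal d.f. Conditions (B1) and (B2) persist by convexity, since $(G^r)$ is realizable.

Second, it suffices to construct, for any finite grid $x_1<\cdots<x_J$, a stationary series with $P\{M_r\le x_i\}=F_r(x_i)$ for all $i\le J$ and $r\le m$.

A \emph{word} $w$ is a finite, possibly empty, string of grid points. Its \emph{length} $|w|$ is the number of its letters plus one, and its \emph{class} is $|w|\wedge m$. The letters greater than $x_i$ cut $w$ into possibly empty words, which we call its $i$-gaps. A \emph{stock} is a finitely supported weight function $\rho\ge0$ on words with $\sum_w|w|\rho(w)=1$. Define $\gamma_i(\rho)\in\R^m$ by
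\[
\gamma_i(\rho)(\ell):=\sum_w\rho(w)\cdot\#\{i\text{-gaps of } w \text{ of class }\ell\}.
\]
We claim that for each $j\le J$ there is a stock $\rho_j$, using only the letters $x_1,\ldots,x_j$, such that $\gamma_i(\rho_j)=\nu^m_{x_i}$ for all $i\le j$.

For $j=1$, use words in the single letter $x_1$, and give the word of length $\ell<m$ the weight $\nu^m_{x_1}(\ell)$. By \eqref{eq:inv}, $\sum_\ell\ell\,\nu^m_{x_1}(\ell)\le1$. The positive weight $\nu_{x_1}^m(m)$ can therefore be divided between two lengths $\ge m$ so that the total weighted length is 1.

Suppose $\rho_j$ is given. Its class weights are $\gamma_j(\rho_j)=\nu^m_{x_j}$. Take $\kappa$ from \eqref{eq:merge} for $x=x_j$ and $y=x_{j+1}$. Choose $N$ so large that $2N^{-1}\sum_{a,b}\kappa(a,b)$ is smaller than every coordinate of $\nu^m_{x_j}$ and of $\nu^m_{x_{j+1}}$. Now perform the following round $N$ times. For each pair $(a,b)$, withdraw words $w$ of class $a$ with total weight $\kappa(a,b)/N$, and words $w'$ of class $b$ with the same total weight. Couple the two withdrawn weight functions in any way, and return the concatenations $w\,x_{j+1}\,w'$ with the coupled weights.

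Such a concatenation has length $|w|+|w'|$ and class $(a+b)\wedge m$. Each round therefore preserves the total weighted length and adds $(\nu^m_{x_{j+1}}-\nu^m_{x_j})/N$ to the class weights. These stay on the segment between $\nu^m_{x_j}$ and $\nu^m_{x_{j+1}}$, so all withdrawals are possible. For $i\le j$, the $i$-gaps of $w\,x_{j+1}\,w'$ are those of $w$ together with those of $w'$, so $\gamma_i$ does not change. After the last round the class weights, which equal $\gamma_{j+1}$, are $\nu^m_{x_{j+1}}$. This proves the claim.

Now choose a word $w$ with probability $|w|\rho_J(w)$, append the letter $x_J+1$, repeat the result periodically, and shift it by a uniformly distributed phase. This gives a stationary series. In one period, the number of windows of length $r\le m$ that contain a letter greater than $x_i$ is the sum of $\ell\wedge r$ over the classes $\ell$ of the $i$-gaps of $w$. Hence, by \eqref{eq:inv},
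\[
P\{M_r>x_i\}=\sum_{\ell=1}^m(\ell\wedge r)\,\gamma_i(\rho_J)(\ell)=1-F_r(x_i).
\]

(ii) By (i) and the tightness argument above, $(F_r)_{r\in\N}$ is realizable if and only if (B1) and (B2) hold for all $m$. If $\nu_x\ge0$, then the differences $F_{r-1}(x)-F_r(x)$ are non-increasing in $r$ and have bounded partial sums, so they decrease to 0. Thus (B1) for all $m$ is equivalent to $\nu_x\ge0$ for all $x$. In that case $\nu_x$ is a finite measure, and $\nu_x^m$ is its image under $\ell\mapsto\ell\wedge m$.

We now use the duality between splitting and subadditivity that is familiar from integer programming (Gomory and Johnson, 1972). By Farkas' lemma, \eqref{eq:merge} is solvable with $\kappa\ge0$ if and only if
\[
\sum_{\ell=1}^\infty\phi(\ell)\big(\nu_x(\ell)-\nu_y(\ell)\big)\ge0
\]
for all subadditive $\phi:\N\to\R$ that are constant on $[m,\infty)$. These functions are bounded, and they are non-negative because $\phi(k\ell)\le k\phi(\ell)$ for all $k$. Conversely, if $\phi\ge0$ is bounded and subadditive, then $\phi1_{[1,m)}$ is subadditive and converges boundedly to $\phi$ as $m\to\infty$. The assertion follows by dominated convergence.
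\end{proof}

The next lemma shows that logarithmic averages of any surface are almost of the form \eqref{eq:rep}. We write $\log^+\tau=\max(\log\tau,0)$.

\begin{lemma}\label{lem:log}
For every stationary series with continuous marginal d.f.\ and every $N\ge2$, there is a random vector $(A_N,B_N)$ in $[0,\infty]^2$ such that $\Pi_N:=E\,\Pi_{A_N,B_N}$ satisfies
\[
-1-\tau\log^+\tau\ \le\ \sum_{n=1}^N\frac{p(n,\tau/n)}n-\Pi_N(\tau)\log N\ \le\ 1\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\begin{proof}
Write $S:=S_{L^-,L^+}$. Lemma \ref{lem:trap} with $D=\{x:1-F(x)<\tau/n\}$ gives
\[
\sum_{n=1}^N\frac{p(n,\tau/n)}n=E\sum_{n\le N,\ n<\tau/V_0}S(n).
\]
Since $S$ is non-increasing with values in $[0,1]$, the inner sum lies between $I-1$ and $I$, where $I:=\int_0^{N\wedge(\tau/V_0)}S(x)\,dx$. As $I\le N$, we have $0\le E(I1_{\{V_0<1/N\}})\le1$.

On $\{V_0\ge1/N\}$ we replace $I$ with
\[
\int_0^{\tau/V_0}S(x)\,dx=V_0^{-1}\,\Pi_{V_0L^-,V_0L^+}(\tau).
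\]
This increases it by at most $(\tau/V_0-N)^+$, and
\[
E\big((\tau/V_0-N)^+1_{\{V_0\ge1/N\}}\big)\le\tau\log^+\tau .
\]
It remains to let $(A_N,B_N)$ have the law of $(V_0L^-,V_0L^+)$ under the probability measure with density $1_{\{V_0\ge1/N\}}/(V_0\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The implication (b)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(b) follows from Proposition \ref{prop:transfer}, which is proved below.

(a)$\Rightarrow$(c). By Lemma \ref{lem:log}, $\Pi_N\to\Pi$ pointwise. Along a subsequence, $(A_N,B_N)$ converges weakly to some $(A,B)$ in the compact space $[0,\infty]^2$. The map $(a,b)\mapsto\Pi_{a,b}(\tau)$ is bounded and continuous on this space, so $\Pi=E\,\Pi_{A,B}$. By monotone convergence, $E\,\Pi_{A,B}(\infty)\le1$. Hence, almost surely, either both variables are finite or $A\wedge B=0$. In the latter case we replace $(A,B)$ with $(0,0)$.

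(c)$\Rightarrow$(d). Let $W_{a,b}$ have survival function $S_{a,b}$, so that $\Pi_{a,b}(\tau)=E(W_{a,b}\wedge\tau)$. As \eqref{eq:sub} is preserved under mixtures, it suffices to verify it for $W_{a,b}$. If $a\wedge b=0$, then $W_{a,b}=0$. Otherwise $W_{a,b}$ has the density
\begin{equation}\label{eq:gab}
g_{a,b}(x)=x^{-2}\big(a1_{[a,a+b)}(x)+b1_{[b,a+b)}(x)\big).
\end{equation}
Therefore
\[
\frac1sE\phi(sW_{a,b})=a\int_{sa}^{s(a+b)}\frac{\phi(y)}{y^2}\,dy+b\int_{sb}^{s(a+b)}\frac{\phi(y)}{y^2}\,dy .
\]
The derivative with respect to $s$ is $s^{-2}\big(\phi(sa+sb)-\phi(sa)-\phi(sb)\big)\le0$.

(d)$\Rightarrow$(a). If $W=0$, take a series that is constant in time. Otherwise let $\theta:=P\{W>0\}>0$, and note that $EW=\Pi(\infty)\le1$. Define d.f.s by
\[
F_r(x):=1-\Pi(r/x)\ \ (x>0),\qquad F_r(0):=1-EW,\qquad F_r(x):=0\ \ (x<0).
\]
We check the conditions of Theorem \ref{theo:finite} (ii). For $x>0$ we have $\Pi(r/x)=x^{-1}E(xW\wedge r)$, and so
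\[
\nu_x(\ell)=x^{-1}E(1-|xW-\ell|)^+\ge0 .
\]
The measure $\nu_x$ is concentrated at $\ell=1$ for $x\le0$. Its mass is $EW$ if $x=0$, and 1 if $x<0$.

Let $\phi:\N\to[0,\infty)$ be bounded and subadditive. Put $\phi(0):=0$, and let $\tilde\phi$ be the linear interpolation of $\phi$. Then $\tilde\phi(y)=E\phi(\lfloor U+y\rfloor)$ for $U$ uniform on $[0,1)$. Moreover,
\[
\lfloor U+y+z\rfloor=\lfloor U+y\rfloor+\lfloor U'+z\rfloor,
\]
where the fractional part $U'$ of $U+y$ is again uniform. Hence $\tilde\phi$ is subadditive. For $x>0$,
\[
\sum_\ell\phi(\ell)\nu_x(\ell)=x^{-1}E\tilde\phi(xW).
\]
This is non-increasing in $x$ by \eqref{eq:sub}, applied to $\tilde\phi(x\,\cdot)$. It is at most $\phi(1)EW$, because $\tilde\phi(y)\le\phi(1)y$. The sum equals $\phi(1)EW$ at $x=0$ and $\phi(1)$ for $x<0$, so it is non-increasing on $\R$.

Theorem \ref{theo:finite} thus yields a stationary series $(Y_i)$ with $P\{\max_{1\le i\le r}Y_i>x\}=\Pi(r/x)$ for all $x>0$. To adjust the marginal tail, let $K$ be an independent bounded $\N$-valued variable with $EK=1/\theta$, and put $X_i:=\max(Y_i,\ldots,Y_{i+K-1})$. Replace all zeros by one independent negative variable with continuous d.f. Then $(X_i)$ is stationary and has a continuous marginal d.f. For $w>0$ it satisfies
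\begin{equation}\label{eq:model}
v(w):=P\{X_0>1/w\}=E\,\Pi(Kw),\qquad p(r,v(w))=E\,\Pi\big((r+K-1)w\big).
\end{equation}
Since $\Pi(\tau)\sim\theta\tau$ as $\tau\downarrow0$, we have $v(w)\sim w$. Taking $r=n$ and $w=\tau/n$ and using \eqref{eq:lip}, we obtain $p(n,\tau/n)\to\Pi(\tau)$.
\end{proof}

For Proposition \ref{prop:transfer} we use the Rokhlin lemma (see Halmos, 1956). It states that in an aperiodic system, for all $m\in\N$ and $\eps>0$, there is a set $C$ such that $C,\sigma C,\ldots,\sigma^{m-1}C$ are disjoint and their union has probability greater than $1-\eps$. Copying a process onto such a tower is a standard device, also used by Kupsa and Lacroix (2005). We need the following version.

\begin{lemma}\label{lem:copy}
Let $g$ be a measurable function with finitely many values on an aperiodic system. Let $(Y_i)$ be any stationary series, $N\in\N$ and $\eps>0$. Then there is a function $f$, independent of $g$ and distributed as $Y_0$, such that the law of $(g,f\circ\sigma,\ldots,f\circ\sigma^N)$ differs from $\mathcal L(g)\otimes\mathcal L(Y_1,\ldots,Y_N)$ by at most $\eps$ on every event.
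\end{lemma}

\begin{proof}
Take a tower with base $C$ and height $m>2N/\eps$ whose complement has probability less than $\eps/2$. Partition $C$ according to the values of $(g\circ\sigma^i)_{0\le i<m}$. An aperiodic system has no atoms. On each cell of positive probability we can therefore choose a map $(y_0,\ldots,y_{m-1})$ whose conditional law is that of $(Y_0,\ldots,Y_{m-1})$. Put $f(\sigma^i\omega):=y_i(\omega)$ for $\omega\in C$ and $0\le i<m$. Outside the tower, choose $f$ with conditional law $\mathcal L(Y_0)$ on each level set of $g$.

Given any floor of the tower, or its complement, $f$ is independent of $g$ and has the law of $Y_0$. Given $\sigma^iC$ with $i<m-N$, the vector $(f\circ\sigma,\ldots,f\circ\sigma^N)$ is independent of $g$ and has the law of $(Y_1,\ldots,Y_N)$. These floors have total probability at least $1-\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
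We use a different copy of the given series for each range of thresholds. The surface is disturbed where two ranges meet. We therefore make the junctions random and spread each of them over many scales.

For $j\ge0$ let $N_j:=4^{(j+2)^2}$. Apply Lemma \ref{lem:copy} to series that are constant in time. This gives functions $\Lambda_j$ that are uniformly distributed on the $2j+1$ points $2^{-i}$, $j^2\le i<(j+1)^2$, and satisfy
\[
P\{\Lambda_j\circ\sigma\ne\Lambda_j\}\le N_j^{-2}.
\]
Note that $1=\Lambda_0>\Lambda_1>\cdots$.

Next apply the lemma to the uniform variables $(V_i)$ of the given series, with $g=(\Lambda_j,\Lambda_{j+1})$, $N=N_j$ and $\eps=1/N_j$. Call the resulting function $f_j$, and define
\[
h:=\min\big(\{f_j: j\ge0,\ \Lambda_{j+1}\le f_j<\Lambda_j\}\cup\{1+f_0\}\big).
\]
By the Borel--Cantelli lemma, this set is almost surely finite. In particular, $h$ has a continuous distribution.

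Let $2^{-(k+1)^2}<v\le2^{-k^2}$ with $k\ge1$, and let $J$ be the random index with $\Lambda_{J+1}<v\le\Lambda_J$. Then $J\in\{k-1,k\}$, and $J$ is a function of $\Lambda_k$. The symmetric difference of $\{h<v\}$ and $\{f_J<v\}$ is contained in
\[
\bigcup_{j}\big(\{f_j<\Lambda_j<v\}\cup\{f_j<\Lambda_{j+1}<v\}\big).
\]
Since $f_j$ is uniform and independent of $(\Lambda_j,\Lambda_{j+1})$, this event has probability at most
\begin{equation}\label{eq:symdiff}
2\sum_jE\big(\Lambda_j1_{\{\Lambda_j<v\}}\big)\le\frac2{2k+1}\sum_{i:\,2^{-i}<v}2^{-i}\le\frac{4v}{2k+1}.
\end{equation}

Let $r\le v^{-2}$, so that $r\le N_{k-1}$. Outside an event of probability at most $rN_k^{-2}\le1/N_{k-1}$, we have $J\circ\sigma^i=J$ for all $i\le r$. For $j\in\{k-1,k\}$, the choice of $f_j$ gives
\[
\Big|P\Big\{J=j,\ \min_{1\le i\le r}f_j\circ\sigma^i<v\Big\}-P\{J=j\}\,p(r,v)\Big|\le\frac1{N_j}.
\]
These three errors add up to at most $3/N_{k-1}\le3v^2$. Applying \eqref{eq:symdiff} at each of the $r$ time points, we obtain
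\begin{equation}\label{eq:transfer}
\Big|P\Big\{\min_{1\le i\le r}h\circ\sigma^i<v\Big\}-p(r,v)\Big|\le rv\Big(\frac4{2k+1}+3v\Big).
\end{equation}
For $r>v^{-2}$ the right-hand side exceeds 1, so \eqref{eq:transfer} holds for all $r$.

The case $r=1$ shows that $v':=P\{h<v\}\sim v$ as $v\downarrow0$. Take $f:=-h$, and let $p_f(r,v):=rv\,\theta_f(r,v)$. The probability in \eqref{eq:transfer} is $p_f(r,v')$. By \eqref{eq:lip}, it differs from $p_f(r,v)$ by at most $r|v'-v|=o(rv)$. Dividing by $rv$ proves the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
(i) Apart from an atom at 0, the law of $W$ is a mixture of uniform laws on intervals $[0,y]$. It thus suffices to check \eqref{eq:sub} for these. With $\Phi(z):=\int_0^z\phi(x)\,dx$, we then have $s^{-1}E\phi(sW)=y\,\Phi(sy)/(sy)^2$. Integrating $\phi(z)\le\phi(x)+\phi(z-x)$ over $x\in[0,z]$ gives $z\phi(z)\le2\Phi(z)$. Hence $\Phi(z)/z^2$ is non-increasing.

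(ii) The function $\Pi$ determines the law of $W$. By Theorem \ref{theo:main} (c), this law is a mixture of the point mass at 0 and the densities \eqref{eq:gab}, and the latter have total weight $P\{W>0\}$. Almost everywhere,
\[
xg_{a,b}(x)=S_{a,b}(x)-T'_{a,b}(x)\le S_{a,b}(x)+1 .
\]
Integrating with respect to the mixing distribution gives the bound. Finally, $\Pi'(\tau)=P\{W>\tau\}$ is continuous on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:bound}]
For $\tau\ge\lambda$ the inequality \eqref{eq:bound} is trivial, so let $\tau<\lambda$. Take $(A_N,B_N)$ from Lemma \ref{lem:log}, and put
\[
S(x):=E\,S_{A_N,B_N}(x),\qquad S^*(x):=S_{\lambda/2,\lambda/2}(x)=\min\big(1,(\lambda/x-1)^+\big).
\]
The trapezoid functions are Lipschitz with constant 1, so $x(1+S(x))$ is non-decreasing. Also $S\le1$. If $\tau(1+S(\tau))\le\lambda$, it follows that $S\le S^*$ on $(0,\tau]$. Otherwise $S\ge S^*$ on $[\tau,\lambda]$. Since $\Pi^*(\lambda)=1$, in both cases
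\[
\Pi_N(\tau)\le\Pi^*(\tau)+\big(\Pi_N(\lambda)-1\big)^+ .
\]
The lower bound of Lemma \ref{lem:log} at $\lambda$, together with $p\le1$ and $\sum_{n\le N}1/n\le1+\log N$, yields
\[
\big(\Pi_N(\lambda)-1\big)\log N\le2+\lambda\log\lambda<3 .
\]
The upper bound of the lemma now gives
\[
\sum_{n=1}^N\frac{p(n,\tau/n)}n\le\Pi^*(\tau)\log N+4 .
\]
As $\sum_{n\le N}1/n\ge\log N$, this proves \eqref{eq:bound}. The bound on the limit inferior follows on dividing by $\log N$, and \eqref{eq:const} is the case $\tau=1$. Finally, $\Pi^*$ takes values in $[0,1]$ and has the form \eqref{eq:rep}, so it is a limit on every aperiodic system by Theorem \ref{theo:main}.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:delta}]
Let $B=A$, with $P\{A=0\}=1-\theta$ and $P\{0<A\le a\}=\theta(2a)^\delta$ for $0<a\le1/2$. Then $\Pi:=E\,\Pi_{A,A}$ satisfies $\Pi(\infty)=2\log2\cdot EA<1$. We have $\Pi_{a,a}(\tau)=\tau\,\Pi_{a/\tau,a/\tau}(1)$, which equals $\tau$ if and only if $a\ge\tau$. For $\tau\le1/2$ it follows that
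\[
\theta\tau-\Pi(\tau)=\theta\delta2^\delta\int_0^\tau\big(\tau-\Pi_{a,a}(\tau)\big)a^{\delta-1}\,da=c\,\tau^{1+\delta}
\]
for some $c>0$. Consider the series in \eqref{eq:model}, for which $\theta EK=1$. If $rw$ is small, then
\[
\theta(r,v(w))=\frac{\theta(r-1)+1-c\,w^\delta E(r+K-1)^{1+\delta}}{r\,\big(1-c\,w^\delta EK^{1+\delta}\big)} .
\]
Here $K$ is bounded, $v$ is continuous with $v(w)\sim w$, and $w^\delta=o((rw)^\delta)$ as $r\to\infty$. This gives \eqref{eq:delta}. Since $\Pi$ is not of the form $1-e^{-\theta\tau}$, the series is not strongly mixing.
\end{proof}

\section*{References}
\begingroup
\parindent=0pt \parskip=4pt

de Bruijn, N.G., and Erd\H os, P. (1949). Sequences of points on a circle. {\em Indag.\ Math.} {\bf 11}, 46--49.

Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

Gomory, R.E., and Johnson, E.L. (1972). Some continuous functions related to corner polyhedra. {\em Math.\ Programming} {\bf 3}, 23--85.

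Halmos, P.R. (1956). {\em Lectures on Ergodic Theory}. Mathematical Society of Japan, Tokyo.

Herrmann, K., Hofert, M., and Ne\v slehov\'a, J.G. (2024). Limiting behavior of maxima under dependence. arXiv:2405.02833.

Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. {\em Ann.\ Statist.} {\bf 21}, 2043--2071.

Jaworski, P. (2009). On copulas and their diagonals. {\em Inform.\ Sci.} {\bf 179}, 2863--2871.

Kupsa, M., and Lacroix, Y. (2005). Asymptotics for hitting times. {\em Ann.\ Probab.} {\bf 33}, 610--619.

Lacroix, Y. (2002). Possible limit laws for entrance times of an ergodic aperiodic dynamical system. {\em Israel J.\ Math.} {\bf 132}, 253--264.

Lai, T.L., and Robbins, H. (1978). A class of dependent random variables and their maxima. {\em Z.\ Wahrsch.\ Verw.\ Gebiete} {\bf 42}, 89--111.

Loynes, R.M. (1965). Extreme values in uniformly mixing stationary stochastic processes. {\em Ann.\ Math.\ Statist.} {\bf 36}, 993--999.

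O'Brien, G.L., Torfs, P.J.J.F., and Vervaat, W. (1990). Stationary self-similar extremal processes. {\em Probab.\ Theory Related Fields} {\bf 87}, 97--119.

Rychlik, T. (1994). Distributions and expectations of order statistics for possibly dependent random variables. {\em J.\ Multivariate Anal.} {\bf 48}, 31--42.

Samorodnitsky, G., and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? {\em Ann.\ Probab.} {\bf 41}, 3494--3517.

Shen, Y. (2018). Location of the path supremum for self-similar processes with stationary increments. {\em Ann.\ Inst.\ Henri Poincar\'e Probab.\ Stat.} {\bf 54}, 2349--2360.

Weissman, I., and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. {\em J.\ Statist.\ Plann.\ Inference} {\bf 66}, 281--288.

\endgroup
\end{document}
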